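# Extra Smoothness Does Not Accelerate Methods of Order Three or More: Dimension-Free Complexity Bounds for First- and Second-Order Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization methods that evaluate $q$ derivatives of a nonconvex function reach first-order optimality within $\varepsilon_F$ and second-order optimality within $\varepsilon_H$ in $O(\max\{\varepsilon_F^{-(q+1)/q},\varepsilon_H^{-(q+1)/(q-1)}\})$ evaluations, provided that the $q$th derivative is Lipschitz continuous. Gradient methods are known to become faster when derivatives that they never evaluate are also Lipschitz continuous. We prove that, for worst-case bounds independent of the dimension, no such gain is possible when $q\ge3$. Whatever finite number of further derivatives is assumed bounded, every deterministic or randomized method of order $q$ needs $\Omega(\varepsilon_F^{-(q+1)/q})$ evaluations for first-order optimality. If $\varepsilon_F\le\varepsilon_H^{1/2}$, it needs $\Omega(\varepsilon_H^{-(q+1)/(q-1)})$ evaluations for second-order optimality. For methods based on Hessians, we deduce the lower bound $\Omega(\varepsilon_F^{-4/3})$ at every level of smoothness. Their complexity for second-order optimality within $\varepsilon$ is $\Theta(\varepsilon^{-2})$ when the first three or more derivatives are Lipschitz continuous.

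**Keywords** Worst-case complexity · Lower bounds · Regularization methods · Trust-region methods · Unconstrained optimization

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60 · 68Q25

## 1 Introduction

This work concerns the number of evaluations needed to find an approximate critical point of a smooth, possibly nonconvex, function. For the nonlinear stepsize control (NSC) framework of Toint [1], Grapiglia, Yuan and Yuan [2] obtained bounds of $O(\varepsilon^{-2})$ for first-order optimality and $O(\varepsilon^{-3})$ for second-order optimality. Cubic regularization improves the first exponent to $3/2$ [3,4]. Regularized models of degree $q$ give the exponents $(q+1)/q$ and $(q+1)/(q-1)$ [5,6]. These are sharp for the algorithms concerned [7], and Carmon et al. [8] proved that no method improves the first one when the $q$th derivative is Lipschitz continuous. A lower bound for second-order optimality with Lipschitz Hessians appears in [9].

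Each improvement in this sequence combines two changes: the function is smoother, and the algorithm evaluates more derivatives. An NSC algorithm usually evaluates nothing beyond the Hessian, although the function may be infinitely differentiable. We therefore ask what a method using $q$ derivatives can achieve when $p>q$ derivatives are Lipschitz continuous.

For $q=1$, smoothness alone helps. The exponent $2$ drops to $7/4$ for $p=2$ and to $5/3$ for $p\ge3$ [10]. After the first lower bounds in [11], matching ones were obtained by Zhou [12] for deterministic methods and by Zhang et al. [13,14] for randomized methods. In convex optimization, Nesterov [15] showed that second-order methods also benefit from Lipschitz third derivatives. A negative result for constrained problems is given in [16]. For unconstrained nonconvex problems with $2\le q<p$, we know of no published lower bound for general algorithms beyond those valid for methods of order $p$.

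This paper closes the gap for all $p\ge q\ge3$, in the setting of dimension-free bounds. Firstly, we show that the exponent $(q+1)/q$ for first-order optimality cannot be improved, however large $p$ is. Secondly, we show the same for the exponent $(q+1)/(q-1)$ for second-order optimality. Here we assume $\varepsilon_F\le\varepsilon_H^{1/2}$, which includes equal tolerances. Both results allow randomization and simultaneous evaluations. Finally, for $q=2$ and $p\ge3$, we obtain the lower bound $\varepsilon^{-4/3}$ for first-order optimality and the exact order $\varepsilon^{-2}$ for second-order optimality within $\varepsilon$. We do not prove an upper bound matching $\varepsilon^{-4/3}$ for $q=2$.

Section 2 describes the evaluation model. First-order optimality is treated in Sect. 3 and second-order optimality in Sect. 4. Section 5 collects the conclusions.

## 2 Preliminaries on the Evaluation Model

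Consider the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and for the norms that it induces on matrices and tensors, and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. Let $\mathcal F_p(n)$ be the set of functions satisfying the following conditions:

**A1** $f:\mathbb R^n\to\mathbb R$ is infinitely differentiable, and $\|D^jf(x)\|\le1$ for all $x$ and $j=2,\dots,p+1$.

**A2** $f(0)-\inf f\le1$.

Thus the derivatives of orders $1,\dots,p$ are all Lipschitz continuous. Given $0<\varepsilon_F,\varepsilon_H<1$, approximate first-order optimality means

$$\|\nabla f(x)\|\le\varepsilon_F,\tag{2}$$

and approximate second-order optimality means

$$\|\nabla f(x)\|\le\varepsilon_F\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\varepsilon_H.\tag{3}$$

The methods under study have the following form.

**Algorithm 1.** (Generic method of order $q$)

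**Step 0** Given $n$ and an integer $K\ge1$, draw a random seed and set $k:=1$.

**Step 1** Choose $K$ query points in $\mathbb R^n$ by a Borel function of the seed and of the answers received so far.

**Step 2** Receive the values of $f,Df,\dots,D^qf$ at these points.

**Step 3** Increase $k$ by one and return to Step 1.

The rules in Step 1 are defined for arbitrary answers, and their computational cost is unrestricted. An output counts as a query point. The usual sequential model has $K=1$. Any NSC algorithm that builds its models from values, gradients and Hessians of $f$ is an instance with $q=2$.

We recall the known upper bounds.

**Theorem 2.1** (Birgin et al. [5], Cartis et al. [6]) *Let $p\ge q\ge2$. There are deterministic methods of order $q$, with $K=1$, that reach (2) in $O(\varepsilon_F^{-(q+1)/q})$ iterations and (3) in*

$$O\left(\max\left\{\varepsilon_F^{-(q+1)/q},\varepsilon_H^{-(q+1)/(q-1)}\right\}\right)$$

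*iterations for every $f\in\mathcal F_p(n)$. The constants do not depend on $n$.*

**Table 1** Exponents of $1/\varepsilon_F$ in the earlier bounds for (2)

| Order of the method | Smoothness | Lower bound | Upper bound |
|---|---|---|---|
| $q\ge1$ | $p=q$ | $(q+1)/q$ | $(q+1)/q$ |
| $q=1$ | $p=2$ | $7/4$ | $7/4$ |
| $q=1$ | $p\ge3$ | $5/3$ | $5/3$ |
| $q\ge2$ | $p>q$ | $(p+1)/p$ | $(q+1)/q$ |

Our subject is the last row of Table 1. As in [8,11], the dimension of the hard examples grows as the tolerance decreases. In fixed dimension, the missing derivatives could be approximated by finite differences.

## 3 Complexity Bounds for First-Order Optimality

Fix $p\ge q\ge3$. The examples in this section and the next are built from data satisfying the following conditions:

**B1** $L:\mathbb R^d\to\mathbb R^m$ is linear with $\|L\|\le1$, and $A:\mathbb R^d\to\mathbb R^m$ is a homogeneous quadratic map with $\|A(z)\|=\|z\|^2$. We put $W(z)=\|Lz+A(z)\|^2$.

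**B2** $P$ is a homogeneous polynomial of degree $q+1$ on $(\mathbb R^d)^3$, and $z_*\in\mathbb R^d$ is a unit vector.

**B3** $\gamma,\delta\in(0,1)$, and $\gamma$ is small enough that

$$3\gamma|P(z,z',z'')|\le2^{1-q}\left(\|z\|^{q+1}+\|z'\|^{q+1}+\|z''\|^{q+1}\right).$$

We also fix three nondecreasing $C^\infty$ functions:

- $\sigma$, with $\sigma(t)=t$ on $[0,1]$, $\sigma(t)\le t$, and $\sigma$ constant on $[2,\infty)$;
- $s$, with $s=0$ on $(-\infty,2]$ and $s=1$ on $[3,\infty)$;
- $\varphi$, with $\varphi(t)=t+1$ on $(-\infty,4]$ and $\varphi$ constant on $[5,\infty)$.

The letter $C$ denotes positive constants that depend only on $p,q,L,A,P$ and these three functions. The construction has a scale $\rho\in(0,\rho_0]$, where $\rho_0$ is sufficiently small in terms of the same data and of $\gamma,\delta$. Set

$$T=\lfloor\rho^{-(q+1)}/30\rfloor,\qquad M=3T+3,\qquad R=(6/\rho^q)^{1/2}.\tag{4}$$

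For $u\in\mathbb R^d$, define

$$\psi(u)=\frac{\sigma(\|u\|)}{\|u\|}\,u,\qquad w(u)=\frac{\sigma(\|u\|)^2}{\|u\|^2}\,\|\rho Lu+A(u)\|^2.$$

On the unit ball, $\psi(u)=u$ and $w(u)=\rho^4W(u/\rho)$. If $v$ is a unit vector, then $w(tv)=\sigma(t)^2\|\rho Lv+tA(v)\|^2$. Hence B1 gives

$$w(tv)\ge\tfrac14\sigma(t)^4\quad\text{and}\quad\frac{d}{dt}w(tv)\ge\sigma(t)^3\qquad\text{for }t\ge2\rho.\tag{5}$$

Let $N\ge2M$ and write $y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$. Denote by $E_j$ the $dN\times d$ matrix with $E_j^{\top}y=y_j$. Given a list $\ell=(\ell_1,\dots,\ell_M)$ of distinct indices, put $u_0=\rho z_*$ and $u_i=y_{\ell_i}$, and define

$$F_\ell(y)=\sum_{j=1}^Nw(y_j)+\rho^q\|y\|^2+\sum_{i=0}^{M-3}\gamma P\big(\psi(u_i),\psi(u_{i+1}),\psi(u_{i+3})\big).\tag{6}$$

The $i$th term of the last sum is called *link $i$*. A *chain function* is a function $F=F_\ell+r$, where $r$ is $C^\infty$ and

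$$\|D^jr(y)\|\le\rho^{q+1}\quad\text{for all }y\text{ and }j=0,\dots,p+1.\tag{7}$$

We say that $y$ is *unfinished* for $F$ if $\|u_i\|<\delta\rho$ for $i=M-2,M-1,M$. Finally, for $a\ge1$ we use the cutoff $\chi_a(y)=1-s(\|y\|/a)$.

**Remark 3.1** Chains whose variables must be discovered in order are the basis of [8]. There, the chain is rescaled to length $\rho$, which makes its derivatives of order above $q+1$ blow up as $\rho\to0$. In (6), all the structure at scale $\rho$ is polynomial with bounded coefficients. The quartic $w$ confines each block to a small variety along which it moves at no cost. A method of order $q$ can see this quartic, but it is the same for all $N$ blocks, so it does not reveal which blocks are linked.

### 3.1 Worst-Case Complexity Analysis

Lemmas 3.1–3.4 hold for any data satisfying B1–B3. We begin with bounds that are uniform in $\rho$ and $N$.

**Lemma 3.1** *Every chain function $F$ satisfies:*

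*(a) $\|D^jF(y)\|\le C$ for all $y$ and $j=2,\dots,p+1$;*

*(b) $F(y)\ge\rho^q\|y\|^2-1$ for all $y$, so that $F(y)>5$ when $\|y\|>R$;*

*(c) $F(y)\le1$ when $\|y\|\le\rho$.*

*Proof* For $\|u\|\ge2$, the map $\psi$ is homogeneous of degree zero, and $w$ is a sum of homogeneous functions of degrees zero, one and two. Thus $w$ and the links have derivatives of orders $2,\dots,p+1$ bounded by $C$. Each block occurs in at most four of these terms. Let $v$ be a unit vector, and let $v_I$ be its restriction to the blocks of a term $I$. The contribution of these terms to $|D^jF(y)[v]^j|$ is at most

$$C\sum_I\|v_I\|^j\le C\sum_I\|v_I\|^2\le4C.\tag{8}$$

Together with (7), this proves (a).

By B3, the sum of the links is at most $2^{1-q}\sum_{i=0}^M\sigma(\|u_i\|)^{q+1}$ in absolute value. If $\|u_i\|\ge2\rho$, then (5), $\sigma\le2$ and $q\ge3$ give

$$2^{1-q}\sigma(\|u_i\|)^{q+1}\le\tfrac14\sigma(\|u_i\|)^4\le w(u_i).$$

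Otherwise, the left-hand side is at most $4\rho^{q+1}$. Therefore

$$F(y)\ge\rho^q\|y\|^2-(4M+5)\rho^{q+1},$$

and (b) follows from (4). If $\|y\|\le\rho$, then $w(y_j)\le4\rho^2\|y_j\|^2$, and the same bound on the links gives $F(y)\le C\rho^4$. This proves (c). □

In the next two lemmas, all queries lie in the ball $\|y\|\le R$. We denote by $U_k$ the span of the queries of the first $k$ iterations, and by $\Pi_k$ the orthogonal projector onto $U_k$. For $k\le T$,

$$\sum_{j=1}^N\|\Pi_kE_j\|_{\rm Fr}^2=\dim U_k\le KT.\tag{9}$$

Deterministic methods are handled by a resisting oracle in the sense of [17].

**Lemma 3.2** *Let $N\ge K\rho^{-C}$, with $C$ sufficiently large. The queries of $T$ iterations can be answered, one iteration at a time, so that all answers agree with a chain function for which all query points are unfinished.*

*Proof* Put $\tau=(4KT/N)^{1/2}$. For $i\le3$, let $\ell_i=i$ and $V_i=E_i$. When the queries of iteration $k$ are received, choose three unused indices $\ell_i$, $3k<i\le3k+3$, with $\|\Pi_kE_{\ell_i}\|\le\tau$. By (9), at most $N/4$ indices violate this inequality, so the choice is possible. Set $V_i=(I-\Pi_k)E_{\ell_i}$.

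Let $\widetilde F$ be obtained from (6) by using $u_i=V_i^{\top}y$, $i\ge1$, in the links. At a query point of iteration $k$, we have $V_i^{\top}y=0$ for all $i>3k$, whatever the later choices are. By B2, the links with $i>3k$ vanish there together with their first $q$ derivatives. The other links involve only $V_1,\dots,V_{3k+3}$. Hence we can answer iteration $k$ according to $\widetilde F$.

Now take $r=\chi_R(\widetilde F-F_\ell)$. Each link has bounded derivatives of orders up to $p+2$, and $\|V_i-E_{\ell_i}\|\le\tau$. It follows that $\|D^jr\|\le CMR\tau$ for $0\le j\le p+1$. Moreover, every query point satisfies $\|y_{\ell_i}\|\le R\tau$ for $i>3T$. By (4), the assumed size of $N$ gives (7) and $R\tau<\delta\rho$. Finally, $F_\ell+r$ equals $\widetilde F$ for $\|y\|\le2R$. □

For randomized methods, a tiny nonzero value of a polynomial link could disclose that link. We conceal these values under a fixed Gaussian polynomial. Hiding a polynomial signal by static tensors is a device of [14], and our likelihood-ratio argument is in the spirit of [18].

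**Lemma 3.3** *For every $\zeta\in(0,1)$, there are an integer $N$ and a random chain function with the following property. For every deterministic method of order $q$ with $K$ queries per iteration, all query points of the first $T$ iterations are unfinished with probability at least $1-\zeta$.*

*Proof* Choose $\ell$ uniformly at random. Independently, let $\Xi\in(\mathbb R^{dN})^{\otimes(q+1)}$ have independent standard Gaussian entries. The unit sphere has a $1/(2q+2)$-net with at most $(4q+5)^{dN}$ points, and $\|\Xi\|$ is at most twice the largest absolute value of $\Xi$ on tuples from this net. A union bound gives

$$\|\Xi\|\le C\sqrt N\tag{10}$$

with probability at least $1-e^{-N}$. If (10) holds, put

$$r(y)=\nu\chi_R(y)\langle\Xi,y^{\otimes(q+1)}\rangle,\qquad\nu=\eta/\sqrt N,$$

and otherwise put $r=0$. Here $\eta$ is a small constant times $(\rho/R)^{q+1}$, so that (7) holds. Note that $\eta$ does not depend on $N$. Let $F=F_\ell+r$. We divide the rest of the proof into three steps.

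*Step I: an auxiliary run.* For $1\le i\le M-3$, let $G_i$ be the symmetric tensor of the polynomial $\gamma P(y_{\ell_i},y_{\ell_{i+1}},y_{\ell_{i+3}})$. Put $G=\nu\Xi+\sum_iG_i$. In the auxiliary run, iteration $k$ is answered according to

$$F^{(k)}(y)=\sum_{j=1}^Nw(y_j)+\rho^q\|y\|^2+\sum_{i=0}^{3k}(\text{link }i)+\Big\langle G-\sum_{i=1}^{3k}G_i,\;y^{\otimes(q+1)}\Big\rangle.$$

Let $\mathcal S_k$ be the orthogonal complement of $(U_k^\perp)^{\otimes(q+1)}$, with $\mathcal S_0=\{0\}$. Let $\mathcal D_k=\mathcal S_k\cap\mathcal S_{k-1}^\perp$, and let $Y_k$ be the projection of $G$ onto $\mathcal D_k$.

A derivative of order at most $q$ of $y^{\otimes(q+1)}$ retains a factor $y$ in each term. At $y\in U_k$, it therefore belongs to $\mathcal S_k$. Consequently, the answers of iteration $k$ are determined by $\ell_1,\dots,\ell_{3k+3}$ and $Y_1,\dots,Y_k$. The queries of iteration $k$ are thus fixed functions of

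$$\ell_1,\dots,\ell_{3k},\quad Y_1,\dots,Y_{k-1}.\tag{11}$$

*Step II: the later blocks remain hidden.* Define

$$\omega_k=N\sum_{i>3k}\|\Pi_kE_{\ell_i}\|_{\rm Fr}^2.$$

We show by induction on $k\le T$ that $\mathbb P(\omega_k>b)\to0$ as $b\to\infty$, uniformly in $N$ and in the method. This is clear for $\omega_0=0$.

For $k\ge1$, put $\Delta=\sum_{i\ge3k-2}G_i$. Let $\mathbb P'$ be the law of $(\ell,Y_1,\dots,Y_{k-1})$ obtained with the same query rules when $G$ is replaced by $G-\Delta$. This tensor involves no index $\ell_i$ with $i>3k$. By (11), $U_k$ is then a function of $\Xi$ and $\ell_1,\dots,\ell_{3k}$. Given these, each later index is uniform on at least $N/2$ values. From (9) and Markov's inequality,

$$\mathbb P'(\omega_k>b)\le2MKT/b.\tag{12}$$

Under either law, $\mathcal D_t$ is determined by $\ell,Y_1,\dots,Y_{t-1}$ and is orthogonal to the subspaces already observed. Conditionally on these variables, $Y_t$ is therefore Gaussian on $\mathcal D_t$ with covariance $\nu^2I$. The two conditional means differ by $\nu a_t$, where $a_t$ is the projection of $\Delta/\nu$ onto $\mathcal D_t$. The likelihood ratio is

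$$\Lambda=\frac{d\mathbb P}{d\mathbb P'}=\exp\sum_{t<k}\left(\langle a_t,\xi_t\rangle-\tfrac12\|a_t\|_{\rm Fr}^2\right),$$

where $\xi_t$ is conditionally standard Gaussian on $\mathcal D_t$ under $\mathbb P'$. Successive conditioning yields

$$\mathbb E'\Big[\Lambda^2\exp\Big(-\sum_{t<k}\|a_t\|_{\rm Fr}^2\Big)\Big]=1.\tag{13}$$

The projector onto $\mathcal S_{k-1}$ is $I-(I-\Pi_{k-1})^{\otimes(q+1)}$. It telescopes into $q+1$ tensor products of projectors, each with one factor $\Pi_{k-1}$. Hence the projection of $G_i$ has Frobenius norm at most

$$C\left(\|\Pi_{k-1}E_{\ell_i}\|+\|\Pi_{k-1}E_{\ell_{i+1}}\|+\|\Pi_{k-1}E_{\ell_{i+3}}\|\right).$$

All terms of $\Delta$ have $i>3(k-1)$. Therefore

$$\sum_{t<k}\|a_t\|_{\rm Fr}^2\le B\omega_{k-1},\qquad B=CM/\eta^2,$$

and $B$ is independent of $N$. Combining this with (12), (13) and the Cauchy–Schwarz inequality, we get

$$\mathbb P(\omega_k>b)\le\mathbb P(\omega_{k-1}>b')+e^{Bb'/2}(2MKT/b)^{1/2}.$$

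Taking first $b'$ and then $b$ large proves the induction step.

*Step III: the true run.* Choose $b$, independently of $N$ and of the method, with $\mathbb P(\max_{k\le T}\omega_k>b)\le\zeta/2$. Then choose $N$ with $e^{-N}\le\zeta/2$ and $R(b/N)^{1/2}<\delta\rho$. With probability at least $1-\zeta$, (10) holds and, for every $k\le T$, the auxiliary queries of iteration $k$ satisfy

$$\|y_{\ell_i}\|\le R(\omega_k/N)^{1/2}<\delta\rho\qquad\text{for all }i>3k.$$

Near such a point, $F^{(k)}=F$. By induction, the true run coincides with the auxiliary run, and all its queries are unfinished. □

A chain function may have critical points that are easy to find outside the ball of radius $R$. To exclude them, we use several copies, arranged so that a large value of one copy switches on the next. The random rotations and the product form of the switch follow [8].

**Lemma 3.4** *There is a constant $\kappa_0>0$, independent of $\rho$, with the following property. Given $K$ and $\zeta\in(0,1)$, there is a dimension $n$ such that every method of order $q$ admits a function $f\in\mathcal F_p(n)$ for which the statement below holds with probability at least $1-\zeta$.*

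*For each query point $x$ of the first $T$ iterations with $\|\nabla f(x)\|\le1$, there are a chain function $F$ and an unfinished point $y$ such that*

$$\|\nabla F(y)\|\le\kappa_0^{-1}\|\nabla f(x)\|+2\rho^{q+1}\tag{14}$$

*and, if $\lambda_{\min}(\nabla^2F(y))\le0$,*

$$\kappa_0^{-1}\lambda_{\min}(\nabla^2f(x))\le\lambda_{\min}(\nabla^2F(y))+C\|\nabla F(y)\|^2+2\rho^{q+1}.\tag{15}$$

*For deterministic methods, the statement holds with certainty and with $n\le K\rho^{-C}$.*

*Proof* Let $F_1,\dots,F_T$ be chain functions on $\mathbb R^{dN}$. Let $Q_1,\dots,Q_T$ be $n\times dN$ matrices whose columns together are orthonormal. Put

$$v_j(x)=F_j(Q_j^{\top}x),\qquad\mu=\rho^{q+1}/R,\qquad S=T/(\rho\mu),$$

and define

$$g=\varphi(v_1)+\sum_{j=2}^Ts(v_{j-1})\varphi(v_j),\qquad f(x)=\kappa_0\left(\chi_S(x)g(x)+\mu\|x\|^2\right).\tag{16}$$

*Step I: regularity.* Parts (a) and (b) of Lemma 3.1 imply $\|\nabla F_j\|^2\le C(F_j+1)$. Since $s$ and $\varphi$ are constant on $[5,\infty)$, the derivatives of $s\circ F_j$ and $\varphi\circ F_j$ of orders $0,\dots,p+1$ are bounded by $C$. As in (8), $\|D^ig\|\le C$ for $2\le i\le p+1$, while $|g|$ and $\|\nabla g\|$ are at most $CT$. The same bounds hold for $\chi_Sg$, because $S\ge T$. Moreover, $g\ge0$ and $g(0)\le2$. Thus $f\in\mathcal F_p(n)$ for $\kappa_0=1/C$ with $C$ large enough. We also have

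$$\|\nabla f(x)\|\ge\kappa_0(2T/\rho-CT)>1\qquad\text{for }\|x\|\ge S.\tag{17}$$

*Step II: choice of the copies.* We arrange that each query point $x$ of iteration $k\le T$ satisfies:

(i) if $\|x\|\le3S$, then $\|Q_j^{\top}x\|\le\rho$ for all $j\ge k$;

(ii) for every $j$, if $\|Q_j^{\top}x\|\le R$, then $Q_j^{\top}x$ is unfinished for $F_j$.

Two observations are used. Under (i), Lemma 3.1(c) shows that the terms with $j>k$ in (16) do not affect $f$ near $x$. Also, if $\|Q_j^{\top}x\|>R$, then $s(v_j)$ and $\varphi(v_j)$ equal known constants near $x$, by Lemma 3.1(b). So $F_j$ only needs to be queried in the ball of radius $R$.

For a deterministic method, take $n=T(dN+K)$. After receiving the queries of iteration $k$, choose $Q_k$ with columns orthogonal to all queries so far and to the columns of $Q_1,\dots,Q_{k-1}$. This ensures (i). Answer the queries to each $F_j$ by its own copy of the strategy of Lemma 3.2. This ensures (ii), with $n\le K\rho^{-C}$.

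For a randomized method, take independent functions $F_j$ from Lemma 3.3, with failure probability $\zeta/(2T)$. Independently, choose $[Q_1,\dots,Q_T]$ uniformly at random. Given the seed, the matrices and the other copies, the method acts on $F_j$ as a deterministic method of order $q$. Hence (ii) fails with probability at most $\zeta/2$.

To obtain (i), consider the run in which iteration $k$ is answered with the terms $j>k$ deleted from (16). Its queries at iteration $k$ are determined by the seed, the copies and $Q_1,\dots,Q_{k-1}$. Conditionally on these, a query with $\|x\|\le3S$ satisfies

$$\mathbb E\|Q_j^{\top}x\|^2\le\frac{9S^2dN}{n-TdN}\qquad\text{for }j\ge k.$$

For large $n$, Markov's inequality and a union bound give (i) throughout this run with probability at least $1-\zeta/2$. On that event it coincides with the true run. By averaging, some fixed realization of $f$ satisfies (i) and (ii) with probability at least $1-\zeta$ over the seed.

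*Step III: the two inequalities.* Let $x$ be a query point with $\|\nabla f(x)\|\le1$. By (17), $\|x\|<S$, and then $v_T(x)\le1$ by (i). Let $j$ be the first index with $v_j(x)\le3$, and put $F=F_j$ and $y=Q_j^{\top}x$. Then $\|y\|\le R$, so $y$ is unfinished by (ii). If $j>1$, then $s(v_{j-1}(x))=1$. Thus, for small $e$,

$$\kappa_0^{-1}f(x+Q_je)=h(F(y+e))+\mu\|y+e\|^2+\text{constant},$$

where $h(t)=\varphi(t)+\varphi(v_{j+1}(x))s(t)$, or $h=\varphi$ if $j=T$. At $t=F(y)\le3$, we have $h'\ge1$ and $|h''|\le C$. Since $\mu R=\rho^{q+1}$, one differentiation gives (14). Two differentiations along an eigenvector for $\lambda_{\min}(\nabla^2F(y))$ give (15). □

It remains to choose data for which unfinished points have large gradients. Take $d=2$, write $z=(a,b)$, and set

$$Lz=-b,\quad A(z)=a^2+b^2,\quad z_*=(0,1),\quad P(z,z',z'')=-\big(b^q+(b')^q\big)a'.\tag{18}$$

The critical set $\mathcal Z$ of $W$ consists of the circle $a^2+b^2=b$ and its center $(0,1/2)$.

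**Lemma 3.5** *For the data (18) and $\delta=1/8$, there are $\gamma$ satisfying B3 and $\kappa_1>0$ such that $\|\nabla F(y)\|\ge\kappa_1\rho^q$ for every chain function $F$ and every unfinished $y$.*

*Proof* We take $\rho_0\le\gamma$, and we may assume that $\|\nabla F(y)\|\le\gamma\rho^q$. Write $z_i=u_i/\rho=(a_i,b_i)$.

Suppose that $t=\max_i\|u_i\|\ge2\rho$. By (5), the radial derivative of $F$ in a block attaining this maximum is at least

$$\sigma(t)^3-C\gamma\sigma(t)^q-\rho^{q+1}.$$

Since $2\rho\le\sigma(t)\le2$, this exceeds $\gamma\rho^q$ for small $\gamma$, a contradiction. Thus $\|z_i\|\le2$ for all $i$. The gradient of $F$ in block $\ell_i$ now gives $\rho^3\|\nabla W(z_i)\|\le C\gamma\rho^q$.

If $z$ is at distance $\tau$ from the center, then

$$\|\nabla W(z)\|=4\tau|\tau^2-1/4|\ge\tfrac12\operatorname{dist}(z,\mathcal Z).$$

Hence there are points $\bar z_i=(\bar a_i,\bar b_i)\in\mathcal Z$ with $\|z_i-\bar z_i\|\le C\gamma$ and $\bar z_0=z_*$. All $\bar b_i$ are nonnegative.

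The derivative of $W$ at $z_i$ in the direction $(1-2b_i,2a_i)$ is zero. For $1\le i\le M-2$, the derivative of $F$ along this direction in block $\ell_i$ therefore differs by at most $C\rho^{q+1}$ from $-\gamma\rho^q\phi_i$, where

$$\phi_i=(1-2b_i)(b_{i-1}^q+b_i^q)+2q\,b_i^{q-1}a_i(a_i+a_{i+1}).\tag{19}$$

The term $a_{i+1}$ is omitted when $i=M-2$. Let $\bar\phi_i$ be the value of (19) at the points $\bar z_i$. Then $|\phi_i-\bar\phi_i|\le C\gamma$.

Let $j$ be the last index in $\{0,\dots,M-2\}$ with $\bar b_j>1/4$. Since $y$ is unfinished and $\gamma$ is small, $j\le M-3$. For $j<i\le M-2$, the point $\bar z_i$ lies on the circle, with

$$0\le\bar b_i\le1/4\quad\text{and}\quad\bar a_i^2=\bar b_i(1-\bar b_i).$$

Let $l$ maximize $\bar b_i$ in this range. It also maximizes $|\bar a_i|$, so (19) yields

$$\bar\phi_l\ge\tfrac12\bar b_l^{\,q}\quad\text{and}\quad\bar\phi_{j+1}\ge\tfrac12 4^{-q}-2q\,\bar b_l^{\,q}.$$

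Thus $\bar\phi_{j+1}+4q\bar\phi_l\ge\tfrac124^{-q}$, and one of these two numbers is at least $4^{-q}/(8q+2)$. For small $\gamma$, the corresponding $\phi_i$ is at least half as large. The direction used has norm at most $C$, so the conclusion follows for small $\rho_0$. □

We can now state the lower bound for first-order optimality.

**Theorem 3.1** *Let $p\ge q\ge3$. There is $\kappa_F>0$, depending only on $p$ and $q$, with the following property. Given $\varepsilon_F,\zeta\in(0,1)$ and $K\ge1$, there is a dimension $n$ such that every method of order $q$ admits a function $f\in\mathcal F_p(n)$ for which, with probability at least $1-\zeta$, no query point of the first*

$$\left\lfloor\kappa_F\,\varepsilon_F^{-(q+1)/q}\right\rfloor$$

*iterations satisfies (2). For deterministic methods, $n$ can be taken at most $K$ times a polynomial in $1/\varepsilon_F$.*

*Proof* Use the data (18), and define $\rho$ by $\varepsilon_F=\kappa_0\kappa_1\rho^q/2$. By taking $\kappa_F$ small, we make the statement empty whenever $\rho>\rho_0$. Otherwise, take $f$ from Lemma 3.4. On the event described there, a query point satisfying (2) would give, by (14) and Lemma 3.5,

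$$\kappa_1\rho^q\le\tfrac12\kappa_1\rho^q+2\rho^{q+1}.$$

This is false for small $\rho_0$. The bound follows from the value of $T$ in (4). □

**Remark 3.2** By Theorem 2.1, the exponent in Theorem 3.1 is optimal. Since $\kappa_F$ does not depend on $K$, simultaneous evaluations do not reduce the order of the number of iterations, as long as $K$ is independent of $n$.

**Remark 3.3** A method of order two is also a method of order three. Hence every method based on Hessians needs $\Omega(\varepsilon_F^{-4/3})$ iterations, for every $p$. This applies to all NSC algorithms that access the problem only through $f$, $\nabla f$ and $\nabla^2f$, whatever their models and stepsize rules.

## 4 Complexity Bounds for Second-Order Optimality

The links in (6) produce curvature of order $\rho^{q-1}$, so we must take $\varepsilon_H$ of that order. The circle in (18) is then unsuitable. A small outward displacement from it creates enough positive tangential curvature to cancel the links, and costs a gradient of order only $\rho^q$. Condition (3) permits such a gradient when $\varepsilon_F=\varepsilon_H$.

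We therefore need a quartic $W$ whose Hessian is nowhere positive definite near the minimizer $z=0$. We obtain one from the quaternionic Hopf map. Identify $\mathbb R^8$ with $\mathbb H^2$ and $\mathbb R^5$ with $\mathbb R\times\mathbb H$, and define

$$A(\alpha,\beta)=\left(|\alpha|^2-|\beta|^2,\;2\alpha\bar\beta\right).\tag{20}$$

Then $\|A(z)\|=\|z\|^2$. We write $A[z,z']$ for the associated symmetric bilinear map. Let $\iota_1,\iota_2,\iota_3$ be the imaginary quaternion units, and put

$$e_a=(\iota_a\cos\theta_a,\;\iota_a\sin\theta_a),\qquad\theta_a=a\pi/3,\qquad a=1,2,3.$$

These vectors are orthonormal. Direct calculation gives

$$A(e_a)=(\cos2\theta_a,\;\sin2\theta_a),\qquad A[e_a,e_b]=\big(0,\;\sin(\theta_b-\theta_a)\,\iota_a\bar\iota_b\big)\quad(a\ne b).$$

Consequently,

$$\sum_{a=1}^3A(e_a)=0\quad\text{and}\quad\operatorname{span}\{A[e_a,e_b]:1\le a,b\le3\}=\mathbb R^5.\tag{21}$$

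Complete $e_1,e_2,e_3$ to an orthonormal basis, with coordinates $z^{(1)},\dots,z^{(8)}$. Let $\Theta(z)$ be a $3\times3$ matrix whose nine entries, in any fixed order, are:

- the real and imaginary parts of $(z^{(1)}+\mathrm iz^{(2)})^{q-1}$;
- the real and imaginary parts of $(z^{(1)}+\mathrm iz^{(3)})^{q-1}$;
- the powers $(z^{(4)})^{q-1},\dots,(z^{(8)})^{q-1}$.

The remaining data are

$$Lz=(z^{(4)},\dots,z^{(8)}),\qquad z_*=e_1,\qquad P(z,z',z'')=\sum_{a,b=1}^3\Theta_{ab}(z)\,z'^{(a)}z''^{(b)}.\tag{22}$$

Conditions B1 and B2 hold. The entries of $\Theta$ vanish simultaneously only at zero, and each is harmonic in the first three coordinates. Thus

$$\|\Theta(z)\|_{\rm Fr}\ge C^{-1}\|z\|^{q-1}\quad\text{and}\quad\sum_{a=1}^3D^2\Theta(z)[e_a,e_a]=0.\tag{23}$$

### 4.1 Worst-Case Complexity Analysis

We first verify the required property of $W$.

**Lemma 4.1** *For every $z$ in a neighborhood of zero, there are vectors $h_1,h_2,h_3$ such that*

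$$\|h_a-e_a\|\le C\|z\|\quad\text{and}\quad\sum_{a=1}^3D^2W(z)[h_a,h_a]=0.$$

*Proof* Consider the equations

$$Lh_a+2A[z,h_a]=0\quad(a=1,2,3),\qquad\sum_{a=1}^3A(h_a)=0.\tag{24}$$

By (21), they hold at $z=0$, $h_a=e_a$. Their derivative with respect to $(h_1,h_2,h_3)$ at this point is

$$(k_1,k_2,k_3)\mapsto\Big(Lk_1,\;Lk_2,\;Lk_3,\;2\sum_{a=1}^3A[e_a,k_a]\Big).$$

This map is onto. Indeed, $L$ is onto, and (21) allows us to adjust the last component by adding elements of $\ker L=\operatorname{span}\{e_1,e_2,e_3\}$ to the $k_a$. The implicit function theorem provides solutions of (24) that depend smoothly on $z$. The conclusion follows from

$$D^2W(z)[h,h]=2\|Lh+2A[z,h]\|^2+4\langle Lz+A(z),A(h)\rangle.\qquad\square$$

The following lemma finds negative curvature at every unfinished point, regardless of the size of the gradient.

**Lemma 4.2** *For the data (20) and (22), and any $\gamma$ satisfying B3, there are $\delta\in(0,1)$ and $\kappa_2>0$ such that*

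$$\lambda_{\min}(\nabla^2F(y))\le-\kappa_2\rho^{q-1}$$

*for every chain function $F$ and every unfinished $y$.*

*Proof* Let $j$ be the last index with $\|u_j\|\ge\delta\rho$. It exists because $\|u_0\|=\rho$, and $j\le M-3$ because $y$ is unfinished. For small $\delta$, Lemma 4.1 applies at $u_{j+1}/\rho$ and $u_{j+3}/\rho$. Denote the resulting vectors by $h_a$ and $h'_a$. Let $H$ be the Hessian at $y$ of $F_\ell-\rho^q\|\cdot\|^2$, and let $H_{i,i'}$ be its block corresponding to $(u_i,u_{i'})$.

Consider first the diagonal block for $i\in\{j+1,j+3\}$. The map $\psi$ is the identity near $u_i$, and $P$ is linear in each of its last two arguments. So only $w(u_i)$ and link $i$, if present, contribute to $H_{i,i}$. All arguments of link $i$ have norm below $\delta\rho$. Its contribution therefore has norm at most $C\gamma(\delta\rho)^{q-1}$, and by (23) it has zero trace on $\operatorname{span}\{e_1,e_2,e_3\}$. Lemma 4.1 now gives

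$$\sum_{a=1}^3h_a^{\top}H_{j+1,j+1}h_a+\sum_{b=1}^3h_b'^{\top}H_{j+3,j+3}h'_b\le C\gamma\delta^q\rho^{q-1}.\tag{25}$$

Next, link $j$ is the only link containing both $u_{j+1}$ and $u_{j+3}$, because the difference $2$ occurs only once in $\{0,1,3\}$. Hence the numbers $m_{ab}=h_a^{\top}H_{j+1,j+3}h'_b$ form the matrix

$$\gamma X^{\top}\Theta(\psi(u_j))X',$$

where the columns of $X$ and $X'$ consist of the first three coordinates of the $h_a$ and $h'_b$. For small $\delta$, both matrices are within $1/2$ of the identity. Since $\|\psi(u_j)\|\ge\delta\rho$, (23) implies

$$\sum_{a,b=1}^3|m_{ab}|\ge C^{-1}\gamma(\delta\rho)^{q-1}.\tag{26}$$

Let $v_{ab}$ have $h_a$ in block $\ell_{j+1}$, $\pm h'_b$ in block $\ell_{j+3}$, and zeros elsewhere. Choose the sign so that $\pm m_{ab}=-|m_{ab}|$. From (7), (25) and (26),

$$\sum_{a,b=1}^3v_{ab}^{\top}\nabla^2F(y)v_{ab}\le\gamma(\delta\rho)^{q-1}\left(C\delta-C^{-1}\right)+C\rho^q.$$

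Choose $\delta$ so that the last parenthesis is negative, and then choose $\rho_0$ small. Since $\|v_{ab}\|\le C$, one of these nine vectors gives the stated bound. □

Combining this estimate with Lemma 3.4 yields our second main result.

**Theorem 4.1** *Let $p\ge q\ge3$. There is $\kappa_H>0$, depending only on $p$ and $q$, with the following property. Given $\varepsilon_H,\zeta\in(0,1)$, $0<\varepsilon_F\le\varepsilon_H^{1/2}$ and $K\ge1$, there is a dimension $n$ such that every method of order $q$ admits a function $f\in\mathcal F_p(n)$ for which, with probability at least $1-\zeta$, no query point of the first*

$$\left\lfloor\kappa_H\,\varepsilon_H^{-(q+1)/(q-1)}\right\rfloor$$

*iterations satisfies (3). For deterministic methods, $n$ can be taken at most $K$ times a polynomial in $1/\varepsilon_H$.*

*Proof* Use the data (20) and (22). Define $\rho$ by $\varepsilon_H=\theta\rho^{q-1}$, where $\theta>0$ is a small constant. As in Theorem 3.1, we may assume that $\rho\le\rho_0$. Take $f$ from Lemma 3.4 and consider the event described there.

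If a query point $x$ has $\|\nabla f(x)\|\le\varepsilon_F$, then (14) gives $\|\nabla F(y)\|^2\le C\varepsilon_H+C\rho^{2q+2}$. By (15) and Lemma 4.2,

$$\lambda_{\min}(\nabla^2f(x))\le\left(-\kappa_0\kappa_2+C\theta+C\rho^2\right)\rho^{q-1}<-\theta\rho^{q-1},$$

provided that $\theta$ and $\rho_0$ are small. Thus (3) fails throughout the first $T$ iterations, and (4) gives the bound. □

Since (3) implies (2), Theorems 2.1, 3.1 and 4.1 determine the dimension-free complexity.

**Corollary 4.1** *Let $p\ge q\ge3$ and $\varepsilon_F\le\varepsilon_H^{1/2}$. Over $\bigcup_n\mathcal F_p(n)$, the optimal worst-case number of evaluations for reaching (3) by a method of order $q$ is*

$$\Theta\left(\max\left\{\varepsilon_F^{-(q+1)/q},\;\varepsilon_H^{-(q+1)/(q-1)}\right\}\right).$$

*This holds for deterministic methods and for randomized methods with any fixed positive probability of success.*

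We finish with methods based on Hessians and equal tolerances, the setting of the bound $O(\varepsilon^{-3})$ in [2].

**Corollary 4.2** *Let $p\ge3$ and $\varepsilon_F=\varepsilon_H=\varepsilon$. Over $\bigcup_n\mathcal F_p(n)$, the optimal worst-case number of evaluations for reaching (3) by a method of order two is $\Theta(\varepsilon^{-2})$.*

*Proof* The lower bound is Theorem 4.1 with $q=3$. The upper bound is a known use of third-order smoothness [10,19], which we recall. If $\|\nabla f(x)\|>\varepsilon$, the step $-\nabla f(x)$ reduces $f$ by at least $\varepsilon^2/2$. If a unit vector $v$ has $v^{\top}\nabla^2f(x)v<-\varepsilon$, take $t=\sqrt{6\varepsilon}$. By A1,

$$\tfrac12\big(f(x+tv)+f(x-tv)\big)\le f(x)-\tfrac12\varepsilon t^2+\tfrac1{24}t^4=f(x)-\tfrac32\varepsilon^2,$$

and we move to the better point. By A2, there are at most $2\varepsilon^{-2}$ steps, each using at most two evaluations. □

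**Remark 4.1** The functions (16) are coercive. Hence the iterates of any monotone method remain bounded, as assumed in condition H3 of [2]. The size of the level set depends on the tolerance.

**Table 2** Dimension-free complexity with $\varepsilon_F=\varepsilon_H=\varepsilon$, for every $p\ge\max\{q,3\}$

| Order of the method | First-order optimality | Second-order optimality |
|---|---|---|
| $q=2$ | $\Omega(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-2})$ |
| $q=3$ | $\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-2})$ |
| $q\ge4$ | $\Theta(\varepsilon^{-(q+1)/q})$ | $\Theta(\varepsilon^{-(q+1)/(q-1)})$ |

## 5 Conclusions

We have studied methods that evaluate $q$ derivatives of a nonconvex function with $p\ge q$ Lipschitz continuous derivatives. For $q\ge3$, the optimal dimension-free exponents do not depend on $p$, and the regularization methods of [5,6] attain them. This holds for first-order optimality and, when $\varepsilon_F\le\varepsilon_H^{1/2}$, for second-order optimality. For methods based on Hessians, no finite order of smoothness permits exponents below $4/3$ and $2$, respectively. Table 2 summarizes the results for equal tolerances.

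For deterministic methods with $K=1$, our examples have dimension polynomial in the inverse tolerance. For randomized methods, the induction in Lemma 3.3 requires a dimension given by a tower of exponentials. We do not know whether polynomial dimension suffices in that case.
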